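# Limits on the almost sure consensus gain of multi-agent systems with time-delays and multiplicative noises

Claude

*Autonomous unpublished manuscript*

**Abstract.** We consider $N$ agents on a connected undirected graph, with control gain $k$, measurement delay $\tau_1$, and independent multiplicative noises of linear intensity $\sigma$ and delay $\tau_2$. Zong, Li and Zhang proved mean square and almost sure consensus when $\mu:=\frac{N-1}{N}k\sigma^2<1-k\lambda_N\tau_1$, and left open the search for weaker almost sure conditions. We bound the possible improvement. If every degree exceeds an absolute constant, then the agents diverge exponentially with probability one, from suitable initial data, whenever $\mu>1+C(N^{-2}+k\lambda_N\tau_1+(k\lambda_2\tau_2)^{-1})$. Here $C$ is absolute, and $\lambda_2,\lambda_N$ are the extreme nonzero Laplacian eigenvalues. For $\tau_1=0$, the gains that give almost sure consensus for every $\tau_2$ on these graphs therefore exceed the mean square threshold by a relative amount $O(N^{-2})$ at most. Complete graphs attain this order. Without the degree assumption, we prove divergence for $\mu\ge4+3/(k\lambda_2\tau_2)$.

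## 1 Introduction

A consensus protocol feeds the measured relative states back through a control gain. Measurements arrive late and contain errors, and the gain amplifies both defects. The range of admissible gains is thus a basic design question, and its answer can depend on whether one asks for convergence in mean square or along almost every trajectory.

For delayed networks without noise, Olfati-Saber and Murray (2004) found the exact range $0<k\lambda_N\tau_1<\pi/2$. Multiplicative noises without delay were studied by Ni and Li (2013) and Li, Wu and Zhang (2014). For independent noises of linear intensity $\sigma$ and $k>0$, the latter paper shows that mean square consensus is equivalent to
$$\mu:=\frac{N-1}{N}k\sigma^2<1 .$$
It also shows that almost sure consensus can be much easier. Every positive gain works for two agents, and on any connected graph if the two directions of each link share their noise.

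Zong, Li and Zhang (2019, Theorem 4.2) allowed a delay $\tau_1$ in the measurement and a delay $\tau_2$ in the noise. They proved both kinds of consensus, for every $\tau_2$, under
$$\mu<1-k\lambda_N\tau_1. \tag{1}$$
They also proved that $\mu<1$ is necessary in mean square when $2\tau_2\ge\tau_1$. Their almost sure result is deduced from the mean square one. Their concluding section leaves open the problem of obtaining weaker almost sure conditions like those of the delay-free case.

The theory of stochastic delay equations provides exact mean square criteria (Appleby, Mao and Riedle, 2009; Appleby and Tai, 2026). These do not decide almost sure behavior, since rare paths can dominate a second moment. The closest pathwise results that we know are the bounds of Mohammed and Scheutzow (1997) and the exact growth rate theorem of Scheutzow (2013), which concern scalar equations with delayed diffusion. We know of no earlier result that locates the almost sure threshold of a network with delayed multiplicative noises.

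Our approach treats successive delay periods as steps of a directed polymer. A heuristic link of this kind appears in Dahmen and Hinrichsen (2007). From polymer theory we borrow the second moment method (Bolthausen, 1989) and fractional moments (Comets and Vargas, 2006). Our exponent $2$ is analogous to the fourth-power law for the one-dimensional polymer free energy (Lacoin, 2010). For ordinary polymers, the second moment method depends strongly on the underlying graph (Cosco, Seroussi and Zeitouni, 2021). The main new ingredient here is an overlap estimate, Lemma 4.1, with one constant for all connected graphs.

The contributions are as follows. All concern undirected connected graphs and independent noises of linear intensity.

1) **Arbitrary degrees.** For $\tau_2>0$, almost sure consensus requires $\mu<4+3/(k\lambda_2\tau_2)$ (Theorem 3.1).

2) **Degrees above a constant.** Our main result, Theorem 4.5, gives absolute constants $d_0,C_0$ such that, if all degrees are at least $d_0$ and $\tau_2>0$, almost sure consensus requires
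$$\mu\le1+C_0\Big(\frac1{N^2}+k\lambda_N\tau_1+\frac1{k\lambda_2\tau_2}\Big).$$
The degrees may stay bounded as $N\to\infty$, and no regularity or expansion is assumed.

3) **Sharpness.** On complete graphs with $\tau_1=0$, almost sure consensus holds for all $\tau_2\ge0$ when $\mu\le1+c/N^2$ (Theorem 5.1). Hence the order $N^{-2}$ cannot be improved.

Section 2 formulates the problem. Sections 3, 4 and 5 prove the three results in turn, and Section 6 concludes.

**Notations:** $\eta_i$ is the $i$th coordinate vector of $\mathbb R^N$, $\mathbf 1$ is the vector of ones, $P=I_N-\mathbf 1\mathbf 1^T/N$, and $\kappa=(N-1)/N=\|P\eta_i\|^2$. The indicator of a condition $A$ is $1_A$. The letters $c,C,C'$ denote positive absolute constants that may change from line to line. Constants with subscripts are fixed.

## 2 Problem formulation

Let $\mathcal G$ have nodes $\mathcal V=\{1,\dots,N\}$, adjacency matrix $[a_{ij}]$, degrees $\deg_i$, minimum degree $d$ and Laplacian $\mathcal L$. With $\Delta_{ji}=x_j-x_i$, the states obey
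$$dx_i(t)=k\sum_j a_{ij}\big[\Delta_{ji}(t-\tau_1)\,dt+\sigma\Delta_{ji}(t-\tau_2)\,dw_{ji}(t)\big], \tag{2}$$
with deterministic continuous initial data. This is the model of Zong et al. with intensities $f_{ji}(x)=\sigma x$. We take scalar states, since each coordinate of a vector state solves (2). The following assumption is in force throughout.

**Assumption 2.1.** $\mathcal G$ is simple, undirected and connected, $a_{ij}\in\{0,1\}$, $N\ge2$ and $k,\sigma>0$. The $w_{ji}$ are independent standard Brownian motions, with filtration $\mathcal F_t$.

Let $0<\lambda_2\le\dots\le\lambda_N$ be the nonzero eigenvalues of $\mathcal L$, with orthonormal eigenvectors $\phi_2,\dots,\phi_N$. Put $\delta=Px$.

**Definition 2.1.** The agents reach *almost sure weak consensus* if $\delta(t)\to0$ a.s. for all initial data. The consensus is *strong* if $x(t)$ also converges a.s. The agents *diverge* from given initial data if $\limsup_{t\to\infty}t^{-1}\log\|\delta(t)\|>0$ a.s.

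Set $y(t)=\delta(t/k)$, $\theta=k\tau_1$ and $\tau=k\tau_2$. After rescaling the Brownian motions and their filtration,
$$dy(t)=-\mathcal Ly(t-\theta)\,dt+\sqrt\mu\,B(y(t-\tau))\,dw(t), \tag{3}$$
where $B(v)\,dw=\kappa^{-1/2}\sum_{i,j}a_{ij}(v_j-v_i)P\eta_i\,dw_{ji}$. The solution has all moments, and its segments form a strong Markov process (see Mohammed, 1984). Define
$$\Gamma_i(u,v)=\sum_ja_{ij}(u_j-u_i)(v_j-v_i),\qquad \Gamma_i(v)=\Gamma_i(v,v),$$
and the energy $\Gamma(v)=\sum_i\Gamma_i(v)=2v^T\mathcal Lv$. Then
$$B(u)B(v)^T=\kappa^{-1}\sum_i\Gamma_i(u,v)P\eta_i\eta_i^TP. \tag{4}$$

The following elementary lemma will be applied to single delay periods.

**Lemma 2.1.** Let $(S_m,\mathcal H_m)$ be a submartingale with $S_0>0$. Suppose that, given $\mathcal H_m$, $S_{m+1}$ is the squared norm of a Gaussian vector, not necessarily centered, in a separable Hilbert space. Then $\liminf_m m^{-1}\log S_m>-\log4$ a.s.

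**Proof.** Let $Z$ be normal with mean $a$ and variance $1$. Then $Z^2$ is chi-square with $1+2J$ degrees of freedom, where $J$ is Poisson with mean $s=a^2/2$. Hence $\mathbb E\log Z^2=\log2+\mathbb E\Psi(J+\frac12)$, where $\Psi$ is the digamma function. Its derivative in $s$ is
$$\mathbb E(J+\tfrac12)^{-1}\ge(s+\tfrac12)^{-1}=\tfrac{d}{ds}\log\mathbb EZ^2 .$$
So $\varrho=Z^2/\mathbb EZ^2$ satisfies $\mathbb E\log\varrho\ge\log2+\Psi(\frac12)>-1.28$. Also $\mathbb E\varrho^{-1/4}\le C$, uniformly in $a$.

Expand the Gaussian vector in an orthonormal basis. Given $\mathcal H_m$, the ratio $S_{m+1}/\mathbb E[S_{m+1}|\mathcal H_m]$ is then a convex combination of such variables $\varrho$ and the constant $1$. By Jensen's inequality it satisfies the same two bounds. Since its mean is $1$, its logarithm has bounded conditional variance. The martingale strong law gives $\liminf m^{-1}\log S_m\ge-1.28>-\log4$. $\Box$

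## 3 Networks with arbitrary degrees

Let $r_l$ be the differential resolvent of $\dot r=-\lambda_lr(t-\theta)$, with $r_l(0)=1$ and $r_l(t)=0$ for $t<0$. Put $R_t=\sum_{l\ge2}r_l(t)\phi_l\phi_l^T$. Let $\alpha$ be the largest real part of a root of the equations $z+\lambda_le^{-z\theta}=0$, $l\ge2$.

We use two standard facts (Hale and Verduyn Lunel, 1993). For any $\alpha'>\alpha$, the resolvents and noiseless solutions are $O(e^{\alpha't})$, uniformly over bounded initial data. Moreover, $\alpha$ has the sign of $\lambda_N\theta-\pi/2$.

Let $\hat y_t(\cdot)$ be the solution of (3) with the noise switched off after time $t$. Thus $\hat y_t(s)=y(s)$ for $s\le t$. For $0\le t\le t'$, variation of constants gives
$$\hat y_{t'}(s)=\hat y_t(s)+\sqrt\mu\int_t^{t'}R_{s-u}B(y(u-\tau))\,dw(u). \tag{5}$$
For $\gamma\ge0$ with $\gamma>2\alpha$, define
$$S(t)=\int_{t-\tau}^\infty e^{-\gamma s}\,\Gamma(\hat y_t(s))\,ds .$$
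The quantity $e^{\gamma t}S(t)$ is a fixed continuous quadratic form in the segment of $y$ on $[t-\max(\tau,\theta),t]$. Hence $S$ is continuous, and
$$\limsup_{t\to\infty}t^{-1}\log S(t)>-\gamma\ \text{ a.s.}\quad\Longrightarrow\quad\text{the agents diverge.} \tag{6}$$
By (4), (5) and the Itô isometry,
$$\mathbb E[S(t')-S(t)\mid\mathcal F_t]=\mathbb E\Big[\int_t^{t'}e^{-\gamma u}\sum_i(\mu J_i-e^{\gamma\tau})\Gamma_i(y(u-\tau))\,du\,\Big|\,\mathcal F_t\Big]. \tag{7}$$
Here $J_i=\kappa^{-1}\int_0^\infty e^{-\gamma t}\Gamma(R_t\eta_i)\,dt$. It is the convex combination, with weights $(\phi_l^T\eta_i)^2/\kappa$, of the numbers $2\lambda_l\int_0^\infty e^{-\gamma t}r_l^2\,dt$.

**Theorem 3.1.** Let $\tau_1\ge0$, $\tau_2>0$ and $\mu\ge4+3/(k\lambda_2\tau_2)$. Then the agents diverge from some initial data. If $k\lambda_N\tau_1<\pi/2$, they diverge from all initial data with $\delta(0)\ne0$.

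**Proof.** Choose $\gamma$ with $e^{\gamma\tau}=4$. Suppose first that $2\alpha<\gamma$, which includes the case $k\lambda_N\tau_1<\pi/2$. Integrating the derivative of $e^{-\gamma t}r_l^2$ and using the Cauchy–Schwarz inequality, we get
$$1=\int_0^\infty e^{-\gamma t}\big[\gamma r_l(t)^2+2\lambda_lr_l(t)r_l(t-\theta)\big]dt\le(\gamma+2\lambda_l)\int_0^\infty e^{-\gamma t}r_l^2\,dt .$$
Since $2\log4<3$, it follows that $\mu J_i\ge\mu/(1+\gamma/(2\lambda_2))\ge4$. By (7), $S$ is a submartingale, and $S(0)>0$ if $\delta(0)\neq0$. For $t'=t+\tau$, the integrand in (5) is $\mathcal F_t$-measurable, so $\hat y_{t+\tau}$ is conditionally Gaussian. Lemma 2.1, applied to $S(m\tau)$, and (6) give divergence.

Now suppose $2\alpha\ge\gamma$. Take a root $z$ with real part $\alpha$, belonging to $\lambda_l$, and put
$$\zeta(t)=\phi_l^Ty(t)-\lambda_l\int_{t-\theta}^te^{z(t-s-\theta)}\phi_l^Ty(s)\,ds .$$
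Then $d\zeta=z\zeta\,dt+\sqrt\mu\,\phi_l^TB(y(t-\tau))\,dw$. Choose initial data with $\zeta(0)\ne0$ and apply Lemma 2.1 to $|e^{-zm\tau}\zeta(m\tau)|^2$. Since $e^{2\alpha\tau}\ge4$, $|\zeta(m\tau)|$ grows exponentially a.s. $\Box$

**Remark 3.1.** The use of Gaussianity over one delay period follows Mohammed and Scheutzow (1997). The second case of the proof does not use the hypothesis on $\mu$, and it applies for large $\tau_2$ whenever $k\lambda_N\tau_1>\pi/2$. Therefore almost sure consensus for all $\tau_2$ forces $\mu+k\lambda_N\tau_1\le4+\pi/2$. On no graph can the $\tau_2$-independent gain range (1) be enlarged by a factor of $6$.

## 4 Networks with degrees above a constant

Theorem 3.1 loses a constant factor in each delay period. We now show that a constant need only be lost once in up to $cN^2$ periods.

### 4.1 Overlap estimates

Let $p_t=e^{-t\mathcal L}$ and $q_t=p_tP$, so that $q_t(i,j)=p_t(i,j)-1/N$. In the equation $\partial_tp_t(i,j)=-\deg_jp_t(i,j)+\sum_la_{jl}p_t(i,l)$, the sum lies in $[0,1]$. Hence
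$$e^{-t\deg_j}1_{i=j}\le p_t(i,j)\le e^{-t\deg_j}1_{i=j}+1/d. \tag{8}$$

On $\mathbb X=[0,\infty)\times\mathcal V$, let $K$ be the kernel that moves $(s,i)$ to $(s+t,j)$, $t>0$, with density
$$K_t(i,j)=\kappa^{-1}\Gamma_j(p_t\eta_i)=\kappa^{-1}\Gamma_j(q_t\eta_i).$$
Since $\Gamma(q_t\eta_i)=-\partial_t\|q_t\eta_i\|^2$, this is a Markov kernel. Its time increment exceeds $t$ with probability $\kappa^{-1}\|q_t\eta_i\|^2\le e^{-2\lambda_2t}$, and so has mean at most $1/(2\lambda_2)$.

For $z=(t,i)$ and $z'=(t',j)$, define the overlaps
$$Q_0(z,z')=2\kappa^{-2}q_{|t-t'|}(i,j)^2,\qquad Q_m=(K\otimes K)^mQ_0 .$$

**Lemma 4.1.** On every connected graph, for all $m\ge1$,
$$\sup_{z,z'}Q_m(z,z')\le\frac{C}{\sqrt m}\Big(\frac1m+\frac1N\Big).$$

**Proof.** *Step 1: a logistic identity.* Fix $z'=(t',j)$ and let $Y_{z'}(s,i)=p_{t'-s}(i,j)1_{s<t'}$. For $v_t=p_t\eta_i$, with squares taken coordinatewise, direct expansion gives $\Gamma_l(v_t)=-[(\partial_t+\mathcal L)v_t^2]_l$. Integrating the derivative of $p_{u-t}v_t^2$ over $0\le t\le u$ yields
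$$\int_0^u\sum_l\Gamma_l(v_t)\,p_{u-t}(l,j)\,dt=p_u(i,j)-p_u(i,j)^2 .$$
This is the semigroup variance identity (see Bakry, Gentil and Ledoux, 2014). In our notation it says that $Y=Y_{z'}$ satisfies
$$\kappa KY=Y-Y^2. \tag{9}$$

Fix $z$ and put $s_m=K^mY(z)-1/N$. By (9) and Jensen's inequality,
$$s_{m+1}\le s_m-\kappa^{-1}s_m(s_m+1/N).$$
If $s_m\le0$, then $s_{m+1}\le0$, because $0\le s_m+1/N\le\kappa$. If $s_m>0$, then $s_{m+1}\le s_m-s_m^2\le s_m/(1+s_m)$. By induction,
$$0\le K^mY\le\frac1N+\frac1{m+1}. \tag{10}$$

*Step 2: smoothing in $m$.* We claim that, for measurable $f:\mathbb X\to[0,1]$ and $m\ge1$,
$$|K^mf-K^{m+1}f|\le C/\sqrt m. \tag{11}$$
We use a coupling of Ornstein–Mineka type (see Lindvall, 1992). For $t\le1/(4\deg_i)$ and $l\ne i$, we have $p_t(i,i)-p_t(i,l)\ge2e^{-1/4}-1>\frac12$. Thus $K_t(i,i)\ge\deg_i/4$ for these $t$. Starting from $z=(s,i)$, both $K$ and $K^2$ therefore have density at least $t\deg_i^2/16$ at $(s+t,i)$. This common part has mass $\epsilon=2^{-9}$. Write it as $\epsilon\nu_z$.

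Construct a chain $\xi_r$, with two counters $n_r,n_r'$ starting at $0$, by the following moves from $\xi_r=z$.

- With probability $\epsilon$, draw $\xi_{r+1}$ from $\nu_z$. Increase the counters by $(1,2)$ or $(2,1)$ according to a fair coin.
- For each $b\in\{1,2\}$, with probability $(1-\epsilon)/2$, draw $\xi_{r+1}$ from $(K^b(z,\cdot)-\epsilon\nu_z)/(1-\epsilon)$. Increase both counters by $b$.

For either counter, the joint law of an increment $b$ and the next position is $\frac12K^b(z,\cdot)$. Hence $K^{m-n_r}f(\xi_r)$ and $K^{m+1-n'_r}f(\xi_r)$ are martingales for $r\le m/2$. They coincide when $n_r'-n_r=1$. This difference is a lazy simple random walk with jump probability $\epsilon$, so it avoids $1$ up to time $\lfloor m/2\rfloor$ with probability at most $C/\sqrt m$. Optional stopping proves (11).

*Step 3: conclusion.* The kernel $q_{|t-t'|}=\sum_{l\ge2}e^{-\lambda_l|t-t'|}\phi_l\phi_l^T$ is positive semidefinite on $\mathbb X$. So are $Q_0$, by the Schur product theorem, and $Q_m$. It therefore suffices to bound $Q_m(z,z)$.

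Let $\nu=K^m(z,\cdot)$, which has no atoms in time, and abbreviate $q=q_{|t-t'|}(i,j)$. Positive semidefiniteness, symmetry and (9) give
$$\begin{aligned}\iint q^2\,d\nu\,d\nu&\le\iint(q^2+q/N)\,d\nu\,d\nu=2\int K^m\big(Y_{z'}^2-Y_{z'}/N\big)(z)\,\nu(dz')\\&=2\kappa\int(K^m-K^{m+1})Y_{z'}(z)\,\nu(dz').\end{aligned}$$
Apply (11), with $\lceil m/2\rceil$ steps, to the function $K^{\lfloor m/2\rfloor}Y_{z'}$. By (10) this function takes values in $[0,1/N+2/m]$, and the lemma follows. $\Box$

The degree assumption serves to control the first few overlaps.

**Lemma 4.2.** There are absolute constants $d_0\ge1024$ and $c_0>0$ with the following property. If $d\ge d_0$ and $1\le n\le c_0N^2$, then $\Phi=\sum_{m=0}^{n-1}Q_m$ satisfies
$$\Phi\big((t,i),(t',j)\big)\le\Big(2\cdot1_{|t-t'|\le d^{-1/2}}+\frac23\Big)1_{i=j}+\frac1{12}. \tag{12}$$

**Proof.** Let $\bar K=\int_0^\infty K_t\,dt$ be the transition matrix of the node coordinate. Since $\Gamma_i\le\Gamma/2$, we have $\bar K(i,i)\le\frac12$.

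Fix $i$, and give each edge $\{l,l'\}$ the weight $2\int_0^\infty(p_t(i,l)-p_t(i,l'))^2dt$. The weights sum to $\kappa\le1$, and those of the edges at $j$ sum to $2\kappa\bar K(i,j)$. By (8), each edge at $i$ has weight at least
$$2\int_0^\infty\big(e^{-2t\deg_i}-2e^{-t\deg_i}/d\big)dt=\frac{1-4/d}{\deg_i}.$$
For $j\ne i$, at least $\deg_i-1$ of these edges avoid $j$, and their total weight is at least $1-5/d$. Hence $\bar K(i,j)\le5/d$. By induction, $\bar K^m(i,j)\le2^{-m}1_{i=j}+10/d$, and so
$$\sum_l\bar K^m(i,l)\bar K^m(j,l)\le4^{-m}1_{i=j}+20/d .$$

We have $|q_t(i,j)|\le\kappa$. By (8) and $N>d$, we also have $|q_t(i,j)|\le e^{-td}1_{i=j}+1/d$. Therefore
$$Q_m\le2\cdot4^{-m}1_{i=j}+\frac{48}d,\qquad Q_0\le2\cdot1_{|t-t'|\le d^{-1/2}}1_{i=j}+8\Big(e^{-\sqrt d}+\frac1d\Big)^2 .$$
Use the second bound for $m=0$, the first for $1\le m\le M$, and Lemma 4.1 for $m>M$. This gives (12) with $\frac1{12}$ replaced by
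$$8(e^{-\sqrt d}+1/d)^2+48M/d+C(M^{-1/2}+\sqrt{c_0}).$$
Choose $M$ large, $c_0$ small, and then $d_0$ large. $\Box$

### 4.2 A cascade of Gaussian systems

Let $X_0:[0,\infty)\to\mathbf 1^\perp$ be bounded and deterministic, with $\int_0^\infty\Gamma(X_0)\,dt=1$. For independent copies $w^1,w^2,\dots$ of $w$, define
$$X_m(t)=\int_0^tq_{t-s}B(X_{m-1}(s))\,dw^m(s),\qquad W_m=\int_0^\infty\Gamma(X_m(t))\,dt. \tag{13}$$
We regard $g_m(t,i)=\Gamma_i(X_m(t))$ as a measure on $\mathbb X$ of mass $W_m$. Write $\mathbb E_m$ for expectation given $w^1,\dots,w^m$. By (4), $\mathbb E_mg_{m+1}=g_mK$. In particular, $W_m$ is a martingale with mean $1$.

**Lemma 4.3.** If $d\ge d_0$ and $1\le n\le c_0N^2$, then $\mathbb EW_n^2\le25$ for every such $X_0$.

**Proof.** Under $\mathbb E_m$, the process $X_{m+1}$ is centered Gaussian. Its covariance is $\mathbb E_m[X_{m+1}(t)X_{m+1}(t+r)^T]=\Sigma(t)p_r$ for $r\ge0$, where
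$$\Sigma(t)=\kappa^{-1}\int_0^tq_{t-s}\,\mathrm{diag}(g_m(s,\cdot))\,q_{t-s}\,ds .$$
For a bounded symmetric kernel $F$ on $\mathbb X$, write $F[g]=\iint F\,dg\,dg$. For an edge $\mathsf e=\{i,j\}$, put $b_{\mathsf e}=\pm(\eta_i-\eta_j)$. Let $\bar F(t,\mathsf e;t',\mathsf f)$ be the average of $F((t,i),(t',j))$ over the four pairs $i\in\mathsf e$, $j\in\mathsf f$. Wick's formula gives
$$\mathbb E_mF[g_{m+1}]=F[g_mK]+\mathcal C_m(F), \tag{14}$$
$$\mathcal C_m(F)=16\sum_{\mathsf e,\mathsf f}\int_0^\infty\!\!\int_0^\infty\bar F(t,\mathsf e;t+r,\mathsf f)\,\big(b_{\mathsf e}^T\Sigma(t)p_rb_{\mathsf f}\big)^2dr\,dt .$$

First take $F=1$. Since $\sum_{\mathsf f}b_{\mathsf f}b_{\mathsf f}^T=\mathcal L$, every $v\perp\mathbf 1$ satisfies
$$\sum_{\mathsf f}\int_0^\infty(v^Tp_rb_{\mathsf f})^2dr=\tfrac12\|v\|^2. \tag{15}$$
Thus $\mathcal C_m(1)=8\int_0^\infty\mathrm{tr}(\mathcal L\Sigma^2)\,dt$. Moreover,
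$$\tfrac d{dt}\mathrm{tr}\,\Sigma^2=-4\,\mathrm{tr}(\mathcal L\Sigma^2)+2\kappa^{-1}\sum_ig_m(t,i)\Sigma_{ii}(t),$$
and $\Sigma$ vanishes at $0$ and at $\infty$. Integration gives $\mathcal C_m(1)=Q_0[g_m]\le2W_m^2$. Hence
$$D_m:=\mathbb EW_{m+1}^2-\mathbb EW_m^2=\mathbb E\,\mathcal C_m(1)=\mathbb EQ_0[g_m]<\infty .$$

Next take $F=\Phi$. Among the four pairs of endpoints, at most one has $i=j$ if $\mathsf e\ne\mathsf f$, and two do if $\mathsf e=\mathsf f$. So (12) implies
$$\bar\Phi(t,\mathsf e;t+r,\mathsf f)\le\tfrac34+1_{\mathsf e=\mathsf f}\,1_{r\le d^{-1/2}} .$$
For $v=\Sigma(t)b_{\mathsf e}$, we have $\int_0^{d^{-1/2}}(v^Tp_rb_{\mathsf e})^2dr\le2d^{-1/2}\|v\|^2$. Comparison with (15) yields
$$\mathcal C_m(\Phi)\le\big(\tfrac34+4d^{-1/2}\big)\mathcal C_m(1)\le\tfrac78\,\mathcal C_m(1).$$

Finally, $Q_l[gK]=Q_{l+1}[g]$, so iterating (14) gives
$$D_m=Q_m[g_0]+\sum_{l<m}\mathbb E\,\mathcal C_l(Q_{m-1-l}).$$
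Each $\mathcal C_l$ is linear and monotone, and all $Q_m$ are nonnegative. Summing over $m<n$, we obtain
$$\sum_{m<n}D_m\le\Phi[g_0]+\sum_{l<n}\mathbb E\,\mathcal C_l(\Phi)\le3+\frac78\sum_{l<n}D_l .$$
Therefore $\mathbb EW_n^2=1+\sum_{m<n}D_m\le25$. $\Box$

### 4.3 Almost sure divergence

We now correlate the true solution with a cascade driven by the same noise.

**Lemma 4.4.** Let $d\ge d_0$, $1\le\mu\le5$ and $\varepsilon=\lambda_N\theta$. Let $n\ge1$ be an integer such that
$$n\le c_0N^2,\qquad n\le\lambda_2\tau/2,\qquad n\varepsilon\le1/10. \tag{16}$$
Define $S$ with $e^{\gamma\tau}=\mu(1-\varepsilon)^{-2}$. There is an absolute constant $C_1$ such that, if $S(0)>0$,
$$\liminf_{t\to\infty}t^{-1}\log S(t)\ge-\frac{C_1}{n\tau}\quad\text{a.s.}$$

**Proof.** *Step 1: deterministic estimates.* The hypotheses give $\alpha<0$, $\theta\le\tau$ and $e^{\gamma\tau}\le8$. The Fourier transform $\tilde r_l=(\mathrm i\omega+\lambda_le^{-\mathrm i\omega\theta})^{-1}$ satisfies
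$$\Big|\tilde r_l-\frac1{\mathrm i\omega+\lambda_l}\Big|=|\tilde r_l|\,\frac{\lambda_l|1-e^{-\mathrm i\omega\theta}|}{|\mathrm i\omega+\lambda_l|}\le\varepsilon|\tilde r_l| .$$
By Plancherel's theorem, in $L^2[0,\infty)$,
$$\sqrt{2\lambda_l}\,\|r_l\|\le(1-\varepsilon)^{-1},\qquad\sqrt{2\lambda_l}\,\|r_l-e^{-\lambda_lt}\|\le2\varepsilon. \tag{17}$$
Thus $\mu J_i\le e^{\gamma\tau}$, and $S$ is a supermartingale by (7).

Let $\xi=\phi_l^T\hat y_0$, and let $\|\xi\|_*$ be its norm in $L^2[-\tau,\tau/2]$. Since $\lambda_l\tau\ge2$, some $t_0\in[0,\tau/2]$ has $\xi(t_0)^2\le\lambda_l\|\xi\|_*^2$. For $t\ge t_0$,
$$\xi(t)=r_l(t-t_0)\xi(t_0)-\lambda_l\int_{t_0-\theta}^{t_0}r_l(t-s-\theta)\xi(s)\,ds .$$
So the norm of $\xi$ in $L^2[t_0,\infty)$ is at most $\|r_l\|(\sqrt{\lambda_l}+\lambda_l\sqrt\theta)\|\xi\|_*\le\sqrt2\|\xi\|_*$. Summing over the modes gives $S(0)\le24\int_{-\tau}^{\tau/2}\Gamma(\hat y_0)\,ds$.

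Consequently, some $a\in\{-\tau,-\tau/2,0\}$ satisfies $\int_a^{a+\tau/2}\Gamma(\hat y_0)\,ds\ge S(0)/72$. By linearity we may normalize this integral to $1$. Then $S(0)\le72$.

*Step 2: correlation.* In (13), take $X_0(t)=\hat y_0(a+t)1_{t\le\tau/2}$. For $m\ge1$ and $t\le\tau$, take $w^m(t)=w(a+m\tau+t)-w(a+m\tau)$, and continue each $w^m$ independently after time $\tau$. For $0\le t\le\tau$, put
$$y^m(t)=\mu^{-m/2}y(a+m\tau+t),\qquad h_m(t,j)=\mathbb E\,\Gamma_j(y^m(t),X_m(t)).$$
Since $\mathbb Ey=\hat y_0$, we have $h_0=g_0$. For $m\ge1$, (5) expresses $y^m(t)$ as an $\mathcal F_{a+m\tau}$-measurable term plus $\int_0^tR_{t-s}B(y^{m-1}(s))\,dw^m(s)$. The first term is uncorrelated with $X_m(t)$. Hence (4) gives $h_m=h_{m-1}\widetilde K$ on $[0,\tau]\times\mathcal V$, where
$$\widetilde K_t(i,j)=\kappa^{-1}\Gamma_j(R_t\eta_i,q_t\eta_i).$$

By (17) and the Cauchy–Schwarz inequality, $\sum_j\int_0^\infty|\widetilde K_t(i,j)-K_t(i,j)|\,dt\le2\varepsilon$. So the $L^1$ distance between $h_n$ and $g_0K^n$ on $[0,\tau]\times\mathcal V$ is at most $(1+2\varepsilon)^n-1\le\frac14$.

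The measure $g_0$ is supported on times at most $\tau/2$, and $n$ steps of $K$ take mean time at most $n/(2\lambda_2)\le\tau/4$. By Markov's inequality, $g_0K^n$ gives mass at least $\frac12$ to $[0,\tau]\times\mathcal V$. With $A=\int_0^\tau\Gamma(y^n(t))\,dt$, we conclude that
$$\tfrac14\le\sum_j\int_0^\tau h_n(t,j)\,dt\le\mathbb E\sqrt{AW_n}. \tag{18}$$

*Step 3: a probability bound.* Let $t^*=a+(n+1)\tau\in[n\tau,(n+1)\tau]$. Then
$$S(t^*)\ge e^{-\gamma t^*}\mu^nA\ge\tfrac18(1-\varepsilon)^{2n}A\ge A/10 .$$
In particular, $\mathbb EA\le10S(0)\le720$. Split the expectation in (18) according to whether $A\le1/64$. Hölder's inequality and Lemma 4.3 give
$$\tfrac14\le\tfrac18+720^{1/2}\,25^{1/4}\,\mathbb P(A>1/64)^{1/4}.$$
Hence there is an absolute $c_1\in(0,1)$ such that $\mathbb P(S(t^*)\ge c_1S(0))\ge c_1$.

Let $\rho$ be the first time at which $S=c_1^2S(0)/2$. Optional stopping gives $\mathbb P(\rho\le t^*,\ S(t^*)\ge c_1S(0))\le c_1/2$. Thus, for all initial data with $S(0)>0$,
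$$\mathbb P(\rho>n\tau)\ge c_1/2. \tag{19}$$

*Step 4: iteration.* We restart at successive drops of $S$, in the spirit of the stopping arguments of Junk (2022). Put $\rho_0=0$, and let $\rho_l$ be the first time at which $S=(c_1^2/2)^lS(0)$. By the strong Markov property and (19),
$$\mathbb P(\rho_{l+1}-\rho_l>n\tau\mid\mathcal F_{\rho_l})\ge c_1/2\quad\text{on }\{\rho_l<\infty\}.$$
The martingale strong law gives $\liminf_l\rho_l/l\ge c_1n\tau/2$ a.s. Since $S(t)>(c_1^2/2)^lS(0)$ for $t<\rho_l$, the lemma holds with $C_1=2c_1^{-1}\log(2/c_1^2)$. $\Box$

**Theorem 4.5.** There are absolute constants $d_0,C_0$ such that the following holds. Suppose that $\mathcal G$ has minimum degree at least $d_0$, that $\tau_1\ge0$ and $\tau_2>0$, and that
$$\frac{N-1}Nk\sigma^2>1+C_0\Big(\frac1{N^2}+k\lambda_N\tau_1+\frac1{k\lambda_2\tau_2}\Big). \tag{20}$$
Then the agents diverge from some initial data, so almost sure weak consensus fails. If $k\lambda_N\tau_1<\pi/2$, they diverge from all initial data with $\delta(0)\ne0$.

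**Proof.** Let $D$ be the expression in parentheses in (20). Put $c_2=\min(c_0,1/10)$ and $C_0=\max(3+3/c_2,\,10C_1/c_2)$. By Theorem 3.1 we may assume $\mu<4+3D$. Together with (20), this gives $D<c_2$ and $1<\mu<5$.

The integer $n=\lfloor c_2/D\rfloor$ satisfies (16) and $n\ge c_2/(2D)$. With $\gamma$ as in Lemma 4.4,
$$\gamma\tau\ge\log\mu\ge\frac{\mu-1}5>\frac{C_0D}5\ge\frac{C_1}n .$$
Lemma 4.4 and (6) give divergence whenever $\delta(0)\ne0$. $\Box$

**Remark 4.1.** The theorem covers, for example, a ring in which each agent hears its $d_0$ nearest neighbors on either side. Disagreement there may be concentrated on a bounded number of agents, so one period gives no averaging over $N$. The averaging comes from Lemma 4.1. Its term $m^{-3/2}$ is summable, and its term $1/(N\sqrt m)$ accumulates to order one only after about $N^2$ periods.

## 5 Complete networks

The following example shows that the term $N^{-2}$ in (20) is needed.

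**Theorem 5.1.** There is an absolute $c_3>0$ such that, if $\mathcal G$ is complete, $\tau_1=0$ and $\mu\le1+c_3/N^2$, then the agents reach almost sure strong consensus for every $\tau_2\ge0$.

**Proof.** The case $\mu<1$ is covered by (1). Let $\ell=C_2N$, with $C_2\ge2$ to be chosen, and put $\beta=\ell^{-2}$. We treat $1\le\mu\le1+\beta$, which gives the theorem with $c_3=C_2^{-2}$.

On the complete graph, $\Gamma_i(v)=\|v\|^2+Nv_i^2$ for $v\perp\mathbf 1$. Put $u(t)=\|y(t/(2N))\|^2$ and $h=2N\tau$. The Itô formula gives
$$du=[\mu u(t-h)-u(t)]\,dt+dM,\qquad d\langle M\rangle\ge\frac2Nu(t)u(t-h)\,dt, \tag{21}$$
where $M$ is a continuous local martingale.

*Local functionals.* Let $T=h+1$ and $\chi(r)=\sum_{j\in\mathbb Z}\operatorname{sech}((r+jT)/\ell)$. This function has period $T$, and termwise estimates give
$$|\chi'|\le\chi/\ell,\qquad|\chi''|\le\beta\chi,\qquad\chi(r)\le4e^{-|r|/\ell}\chi(0)\ \ (|r|\le T/2). \tag{22}$$
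For $b\in\mathbb R$, define $\omega_b(t)=e^{\beta t/T}\chi(t-b)$ and
$$U_b(t)=\omega_b(t)u(t),\qquad V_b(t)=U_b(t)+\mu\int_{t-h}^t\omega_b(s+h)u(s)\,ds .$$
The $V_b$ are mutually comparable. If they vanish, $y$ remains zero thereafter, so it suffices to compute before that time. By (21),
$$dV_b=[\omega_b'(t)-\omega_b(t)+\mu\omega_b(t+h)]\,u\,dt+\omega_b\,dM .$$
Periodicity gives $\chi(r+h)=\chi(r-1)$, and (22) gives $|\chi(r-1)-\chi(r)+\chi'(r)|\le C\beta\chi(r)$. Hence the drift of $V_b$ has modulus at most $C\beta U_b$. The process $U_b$ has the same martingale part. Its drift is at most $-\frac12U_b+2\omega_bu(t-h)$, since $\omega_b'/\omega_b\le\frac12$ and $\mu\le2$.

Let
$$H(V,U)=V^{1/2}+\frac{U^2}{32NV^{3/2}},\qquad H_b=H(V_b,U_b).$$
For $0\le U\le V$, direct differentiation shows that
$$|\partial_VH|\le V^{-1/2},\qquad\partial_UH=\frac U{16NV^{3/2}},\qquad\tfrac12(\partial_V+\partial_U)^2H\le-\frac1{16V^{3/2}} .$$
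By (21), the second-order term in the Itô formula for $H_b$ is at most $-U_b\,\omega_bu(t-h)/(8NV_b^{3/2})$. It absorbs the delayed term contributed by the drift of $U_b$. So the drift of $H_b$ is at most
$$C\beta\frac{U_b}{V_b^{1/2}}-\frac{U_b^2}{32NV_b^{3/2}}. \tag{23}$$

*Averaging over $b$.* Define
$$F(t)=\int_{t-T}^te^{-\beta b/(4T)}H_b(t)\,db .$$
Fix $t$. Let $U_*,V_*$ be the values of $U_b(t),V_b(t)$ at $b=t$, and put $\varrho=U_*/V_*$. If $r$ is the distance from $t-b$ to $T\mathbb Z$, then (22) implies
$$e^{-r/\ell}\le V_b/V_*\le e^{r/\ell},\qquad e^{-r/\ell}U_*\le U_b\le4e^{-r/\ell}U_* .$$
Thus (23) is at most $V_*^{1/2}[C\beta\varrho\,e^{-r/(2\ell)}-\varrho^2e^{-7r/(2\ell)}/(32N)]$. The integral of each exponential over one period is comparable to $\min(\ell,T)$.

Since $H_b$ has period $T$ in $b$, the moving limits contribute $(1-e^{\beta/4})e^{-\beta t/(4T)}H(V_*,U_*)$ to the drift of $F$. Also $1\le e^{\beta(t-b)/(4T)}\le2$ on the range of integration. By the stochastic Fubini theorem, the drift of $F$ is at most $e^{-\beta t/(4T)}V_*^{1/2}$ times
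$$-\frac\beta4+\min(\ell,T)\Big(C\beta\varrho-\frac{c\varrho^2}N\Big)\le-\frac\beta4+C'\ell N\beta^2=\beta\Big(\frac{C'}{C_2}-\frac14\Big).$$
The constant $C'$ does not depend on $C_2$. Take $C_2\ge4C'$. Then $F$ is a nonnegative local supermartingale, and so $\sup_tF(t)<\infty$ a.s.

On the other hand, $F(t)\ge T(\min\chi)^{1/2}e^{\beta t/(4T)}u(t)^{1/2}$. Hence $\delta(t)\to0$ exponentially a.s. The average of the states is a local martingale whose total quadratic variation is a constant times $\int_0^\infty\|\delta(t-\tau_2)\|^2dt<\infty$. It therefore converges a.s. $\Box$

For $\tau_1=0$, let $k_{\rm ms}=N/((N-1)\sigma^2)$ be the mean square threshold. Let $k_{\rm as}(\mathcal G)$ be the supremum of the gains that give almost sure weak consensus for every $\tau_2\ge0$.

**Corollary 5.2.** Let $\tau_1=0$. Every connected graph satisfies $1\le k_{\rm as}(\mathcal G)/k_{\rm ms}\le4$. For $N>d_0$,
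$$\frac{c_3}{N^2}\le\max_{\mathcal G}\frac{k_{\rm as}(\mathcal G)}{k_{\rm ms}}-1\le\frac{C_0}{N^2},$$
where the maximum is over connected graphs with $N$ nodes and minimum degree at least $d_0$.

**Proof.** The lower bounds are (1) and Theorem 5.1. For the upper bounds, fix $k$ and let $\tau_2\to\infty$ in Theorems 3.1 and 4.5. $\Box$

**Remark 5.1.** A condition on $\tau_2$ is needed for such a small gap. On the complete graph with $\tau_1=\tau_2=0$, the drift of $\log\|y\|^2$ is
$$2N(\mu-1)-2k\sigma^2\Big(1+\frac{N\sum_iy_i^4}{\|y\|^4}\Big)\le2\big[(N-3)k\sigma^2-N\big].$$
Its martingale part has a bounded quadratic variation rate. So $(N-3)k\sigma^2<N$ gives almost sure consensus, an instance of Li et al. (2014, Theorem 4.3). For large $N$, the gain $k=N/((N-2)\sigma^2)$ therefore succeeds without delay, yet by Theorem 4.5 it diverges for every sufficiently long noise delay. For $\tau_1=0$, almost sure consensus thus depends on $\tau_2$, although mean square consensus does not.

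## 6 Conclusion

We have bounded what can be gained by replacing mean square consensus with almost sure consensus in the theorem of Zong, Li and Zhang. If the gain must work for every noise delay, the improvement is less than a factor of $6$ on every connected undirected graph. If also $\tau_1=0$ and all degrees are at least $d_0$, the largest relative improvement has exact order $N^{-2}$. On these graphs the factor $(N-1)/N$ in (1) is therefore correct to first order in $1/N$, even for almost sure consensus.

The constants $d_0$ and $C_0$ are large and have not been optimized. Lemma 4.1 holds for all degrees, but we have not proved Theorem 4.5 for graphs of small degree, such as paths and cycles. We also do not claim that the two delay terms in (20) are optimal.
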